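# One Static Noise Feedback Locally Stabilizes All Bracket-Generating Analytic Driftless Systems of Given Dimensions $n,m\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a feedback law that stabilizes by injecting white noise has to know the plant. For $n\ge2$ states and $m\ge 2$ inputs, we construct one smooth, memoryless, time-invariant law driven by one scalar Wiener process. It makes the origin locally asymptotically stable in probability for every real-analytic driftless system that satisfies the Lie algebra rank condition at the origin. The stability is global for polynomial systems that satisfy the rank condition everywhere and whose first equation is $\dot x_1=b_1u_1$ with $b_1\neq0$. In particular, one law globally stabilizes all controllable Brockett integrators, whatever the signs and sizes of their parameters. No such law exists without noise, or for $n=1$.

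## 1 Introduction

This paper shows that a stochastic stabilizer for a driftless system can be designed from the numbers of states and inputs alone.

A controllable nonholonomic system need not have a continuous static stabilizer [4]. Coron [5] proved that each driftless system satisfying the rank condition has a smooth time-periodic one. Nishimura, Tanaka, Wakasa and Yamashita [13] used a scalar Wiener process in place of the dependence on time, and proposed a law for the Brockett integrator; see also [9, 12]. Elamvazhuthi [7] recently treated fully actuated systems on non-contractible spaces, and points to local stability as the difficulty in the nonholonomic case. All these laws are designed for a given plant.

Controllers for unknown plants use other resources. Adaptive and supervisory controllers have an internal state [8, 11, 14], and extremum seeking uses periodic time signals [6, 16, 19]. Abdelgalil, Krstić and Poveda [1] use Brownian dither instead. They obtain practical convergence with several Wiener processes, input fields that span the tangent space, and a compensation term computed from those fields.

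We consider the plant and the randomized input of [13], without drift:
$$\dot x=g(x)u=\sum_{i=1}^m u_ig_i(x),\qquad u\,dt=v(x)\,dt+B(x)\circ dw. \tag{1}$$
Here $x\in\mathbb R^n$, $w$ is a scalar standard Wiener process, and $\circ$ denotes the Stratonovich integral. For $n,m\geq2$, we find one smooth pair $(v,B)$ that locally stabilizes every analytic $g$ satisfying the rank condition at the origin. The law knows neither the control directions nor the length of the brackets that are needed. To our knowledge, no earlier static law has this property.

Section 1.1 explains the question on the Brockett integrator. Section 2 recalls the stability theory and proves two averaging lemmas. Section 3 contains the local theorem (Theorem 3), two impossibility statements (Theorem 4) and the global theorem (Theorem 5). Section 4 works through an example, and Section 5 concludes.

Vector fields act on functions as derivations, so that $X^2\phi=X(X\phi)$. The generator of (1) is $\mathcal L=gv+\frac12(gB)^2$. For words $I$ in the letters $1,\dots,m$, iterated brackets are defined by $g_{Ii}=[g_i,g_I]$. The *rank condition* holds at $x$ if the $g_I(x)$ span $\mathbb R^n$. The standard basis of $\mathbb R^m$ is $\mathbf e_1,\dots,\mathbf e_m$.

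**Remark 1.** Several tools are borrowed. The perturbed test functions come from periodic homogenization [2], and the drift in Lemma 1 is a ratchet effect [15]. Descent fields of the form $-(CV)C$ are standard in extremum seeking [6, 16]. Section 3.3 uses the idea of nonsingular trajectories [5, 17] and Bony's exterior normals [3].

### 1.1 Motivation

The case study of [13] is the family
$$\dot x_1=b_1u_1,\qquad \dot x_2=b_2u_2,\qquad \dot x_3=b_3x_2u_1-b_4x_1u_2, \tag{2}$$
where $b_1b_2\Delta\ne0$ and $\Delta=b_1b_4+b_2b_3$. The law proposed there uses all four parameters. Can one law serve the whole family?

The family contains $-g$ together with $g$. Under a deterministic static law, this change of sign reverses time, so an attracting origin becomes unstable. Noise escapes this objection because the second-order part of $\mathcal L$ is even in $g$.

We turn that observation into a design as follows. The feedback oscillates rapidly in *space*, with phase $\lambda\theta(x)$. The noise moves this phase, which then does the work of a dither signal. Averaging produces drifts that depend nonlinearly on the unknown $g$. By iteration we obtain drifts $-(CV)C$, where $V=|x|^2$ and $C$ runs through suitable brackets of the plant. Such a drift decreases $V$ for either sign of $C$.

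## 2 Preliminary Discussion

### 2.1 Stochastic Stability

Throughout, $g,v,B$ are smooth and $v(0)=B(0)=0$.

**Definition 1.** The origin of (1) is *locally asymptotically stable in probability* if, for every small $\epsilon>0$,
$$\mathbb P\Big\{\sup_{t\geq0}|x(t)|<\epsilon\ \text{ and }\ x(t)\to0\Big\}\to1\quad\text{as }x(0)\to0 .$$
It is *globally* so if, in addition, $x(t)\to0$ almost surely from every initial state.

We use the following special cases of classical results.

**Theorem 1** (Khasminskii [10, Chapters 3 and 5]). *Consider the inequalities*
$$\tfrac12|x|^2\le W\le2|x|^2,\qquad \mathcal LW\le-\tfrac12e^{-2/|x|}. \tag{3}$$

1. *If a smooth $W$ satisfies (3) for $0<|x|<r$, the origin is locally asymptotically stable in probability.*
2. *If (1) is defined on $\mathbb R^n$ and a smooth $W$ satisfies (3) for $|x|\ge r>0$, then almost surely solutions do not explode and visit $\{|x|\le r\}$ at arbitrarily large times.*

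**Theorem 2** (Stroock and Varadhan [18]). *Let $\bar x$ solve $\dot x=gv+z(t)\,gB$ on $[0,T]$, with $z$ scalar and piecewise constant. For every $\epsilon>0$, the solution of (1) from $\bar x(0)$ stays within $\epsilon$ of $\bar x$ on $[0,T]$ with positive probability.*

### 2.2 Averaging over a Spatial Phase

Smoothness of the feedback at the origin will require bounds on all derivatives. Let $S$ be a compact spherical shell and $M\ge2$. A smooth function or vector field $F$ on $S$ has *size $M$* if, componentwise,
$$|\partial^\alpha F|\le M^{2^{|\alpha|}}\quad\text{for all }\alpha .$$
We use the same term for functions of $(x,y)$ that are periodic in $y\in\mathbb R$.

Sums, products, derivatives and compositions of functions of size $M$ have size $M^{O(1)}$. So does $1/F$ if $|F|\ge1/M$. This follows from the Leibniz and chain rules, because $\sum2^{k_i}\le2^{\sum k_i}$ for $k_i\geq1$, and $k^k\le2^{2^k}$. All cutoffs are taken in a Gevrey class, so a cutoff with transition width $1/M$ has size $M^{O(1)}$. Exponents written $O(1)$ depend only on $n$, $m$ and the bracket length $s$ introduced in Section 3.

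On a function of $(x,y)$ evaluated at $y=\lambda\psi(x)$, a vector field $U$ acts as $U+\lambda(U\psi)\partial_y$. Both lemmas below rest on this rule. The first concerns an oscillating drift.

**Lemma 1.** *Let the fields $X,Y,A,C$ and the functions $\psi,p,\phi$ have size $M$. Assume that $|p|\ge1/M$, and that $X\psi=p$ on the supports of $A$ and $C$. For $\lambda\ge M$ there is $\phi'$ of size $\lambda^{O(1)}$, equal to $\phi$ off these supports, such that $\phi'-\phi$ and*
$$\Big(X^2+Y+\sqrt{2\lambda}\,\big(\cos(\lambda\psi)A+\sin(\lambda\psi)C\big)\Big)\phi'-\Big(X^2+Y+\frac{(A\psi)C-(C\psi)A}{p^2}\Big)\phi$$
*are bounded by $M^{O(1)}\lambda^{-1/2}$.*

*Proof.* Put $F=\cos y\,A+\sin y\,C$. Then
$$2(F\psi)(\partial_yF\phi)=(A\psi)(C\phi)-(C\psi)(A\phi)+R,$$
where $R$ is a combination of $\cos2y$ and $\sin2y$. At $y=\lambda\psi$, set
$$\phi'=\phi+\sqrt2\,\lambda^{-3/2}\frac{F\phi}{p^2}+\lambda^{-2}\frac{R}{4p^4},$$
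and apply the oscillating operator. The terms of order $\lambda^{1/2}$ cancel because $\partial_y^2F=-F$. Since $\partial_y^2R=-4R$, the terms of order one are
$$(X^2+Y)\phi+\frac{2(F\psi)(\partial_yF\phi)-R}{p^2}.$$
All other terms are bounded by $M^{O(1)}\lambda^{-1/2}$. ∎

The second lemma produces Lie brackets. It makes the noise very strong in thin layers, and places opposite drifts on the two sides of each layer.

Let $\zeta_0,\zeta_1:S\to[0,1]$ be cutoffs with $\zeta_1=1$ on $\operatorname{supp}\zeta_0$ and $\zeta_1=0$ near $\partial S$. For $0<\sigma\le1/10$, choose 1-periodic functions $\rho_0,\rho_1:\mathbb R\to[0,1]$ of size $\sigma^{-O(1)}$ such that
$$\rho_0=1\text{ on }[0,\sigma],\qquad \rho_1=1\text{ on }\operatorname{supp}\rho_0,\qquad \operatorname{supp}\rho_1\subset[-\sigma^3,\sigma+\sigma^3]+\mathbb Z .$$
Put
$$f=\sigma^{-3\zeta_0(x)\rho_0(y)}-1,\qquad \chi=1-\zeta_1(x)\rho_1(y),\qquad H=\rho_1(y)/\sigma .$$
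Then
$$f\ge0,\qquad f=0\ \text{ wherever }\ \chi\ne0\ \text{ or }\ H'\ne0. \tag{4}$$
For a fixed function $\ell$, write $L[X]=X^2+(X\ell)X$.

**Lemma 2.** *Let the fields $X,N,Y,G$ and the functions $\theta,\ell,\phi,\zeta_0,\zeta_1$ have size $M$. Assume that $p=X\theta$ and $q=N\theta$ have the same sign and modulus at least $1/M$. Assume also that $G\theta=0$ and that $\zeta_0=1$ on $\operatorname{supp}G$. Let $\sigma\le1/(5M)$ and $\lambda\ge1/\sigma$, and evaluate $f,\chi,H'$ at $y=\lambda\theta$.*

*Then there is $\phi'$ of size $\lambda^{O(1)}$, equal to $\phi$ off $\operatorname{supp}\zeta_1$, such that $\phi'-\phi$ and*
$$\big(L[X+fN]+\chi Y+\lambda H'G\big)\phi'-\Big(L[X]+Y+p\Big[\frac Gp,\frac Nq\Big]-\frac{N\ell}{q}G\Big)\phi$$
*are bounded by $M^{O(1)}\sqrt\sigma+\sigma^{-O(1)}/\lambda$.*

*Proof.* Write $\tilde X=X+fN$, acting in $x$ with $y$ frozen, and $\gamma=p+fq$. Let $\langle\cdot\rangle$ denote the mean over $y$. We seek $\phi'=\phi+\lambda^{-1}\phi_1+\lambda^{-2}\phi_2$, with $\phi_1,\phi_2$ periodic and of mean zero. Put
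$$Q=\tilde X\phi+\gamma\,\partial_y\phi_1,\qquad Q_1=\tilde X\phi_1+\gamma\,\partial_y\phi_2 .$$
Up to negative powers of $\lambda$, the oscillating operator sends $\phi'$ to
$$\lambda\big(\gamma\,\partial_yQ+H'G\phi\big)+\gamma\,\partial_yQ_1+R,$$
where
$$R=\tilde XQ+(\tilde X\ell)Q+H'G\phi_1+\chi\big(Y\phi+(Y\theta)\partial_y\phi_1\big).$$

*Choice of the correctors.* Take
$$Q=Q_0-H\,\frac{G\phi}{p},\qquad Q_0=\frac{\langle\tilde X/\gamma\rangle\phi+\langle H/\gamma\rangle\,G\phi/p}{\langle1/\gamma\rangle}.$$
By (4), $\gamma=p$ wherever $H'\neq0$, so the term of order $\lambda$ vanishes. The choice of $Q_0$ gives $\partial_y\phi_1=(Q-\tilde X\phi)/\gamma$ mean zero, and this defines $\phi_1$.

Next put $\bar R=\langle R/\gamma\rangle/\langle1/\gamma\rangle$ and solve $\partial_yQ_1=(\bar R-R)/\gamma$. Fix the free function of $x$ in $Q_1$ so that $\partial_y\phi_2=(Q_1-\tilde X\phi_1)/\gamma$ has mean zero. Both correctors have size $\sigma^{-O(1)}$ and vanish off $\operatorname{supp}\zeta_1$. The operator now sends $\phi'$ to $\bar R$, up to an error $\sigma^{-O(1)}/\lambda$.

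*Computation of $\bar R$.* Write $\approx$ for equality up to $M^{O(1)}\sqrt\sigma$. We have
$$|\gamma|\ge(1+f)/M,\qquad |\nabla_xf|\le M^{O(1)}(1+f)\log(1/\sigma).$$
Hence $1/\gamma$, $\tilde X/\gamma$ and their first $x$-derivatives are bounded by $M^{O(1)}\log(1/\sigma)$. Moreover:

- For $y\notin\operatorname{supp}\rho_1$, they equal $1/p$ and $X/p$.
- For $x\in\operatorname{supp}G$ and $y\in[0,\sigma]$, they equal $0$ and $N/q$ up to $M^{O(1)}\sigma^3$, first $x$-derivatives included.
- The part of $\operatorname{supp}\rho_1$ outside $[0,\sigma]$ has measure at most $2\sigma^3$ per period.

Therefore, with first $x$-derivatives included,
$$\langle1/\gamma\rangle\approx1/p,\qquad\langle\tilde X/\gamma\rangle\approx X/p,$$
and on $\operatorname{supp}G$,
$$\langle H/\gamma\rangle\approx\langle H^2/\gamma\rangle\approx0,\qquad\langle H\tilde X/\gamma\rangle\approx N/q .$$
In the same sense it follows that $Q_0\approx X\phi$, and that $\langle H\partial_y\phi_1\rangle\approx-N\phi/q$ on $\operatorname{supp}G$. Also $\langle|\partial_y\phi_1|\rangle\approx0$.

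The three parts of $\langle R/\gamma\rangle$ are thus
$$\Big\langle\frac{\tilde XQ+(\tilde X\ell)Q}{\gamma}\Big\rangle\approx\frac{L[X]\phi}{p}-\frac1qN\Big(\frac{G\phi}p\Big)-\frac{(N\ell)\,G\phi}{pq},$$
$$\Big\langle\frac{H'G\phi_1}{\gamma}\Big\rangle=-\frac1p\,G\langle H\partial_y\phi_1\rangle\approx\frac1p\,G\Big(\frac{N\phi}q\Big),$$
$$\Big\langle\frac{\chi\,(Y\phi+(Y\theta)\partial_y\phi_1)}{\gamma}\Big\rangle\approx\frac{Y\phi}p .$$
Adding them and dividing by $\langle1/\gamma\rangle$ proves the lemma. ∎

## 3 Stochastic Stabilization of Unknown Driftless Systems

The main result is the following.

**Theorem 3.** *Let $n,m\ge2$. There are $C^\infty$ maps $v,B:\mathbb R^n\to\mathbb R^m$, vanishing to infinite order at $0$, with the following property. For every $g$ that is real-analytic near $0$ and satisfies the rank condition at $0$, the origin of (1) is locally asymptotically stable in probability.*

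We cover $\mathbb R^n\setminus\{0\}$ by shells. In each shell the feedback serves a compact class of plants, and every plant of the theorem belongs to the classes of all sufficiently small shells. Section 3.1 treats one shell, and Section 3.2 joins the shells.

### 3.1 Drifts That Can Be Produced without Knowing the Plant

We call an object *known* if it does not depend on $g$. For $j\in\mathbb Z$ put
$$S_j=\{2^{-j-0.9}\le|x|\le2^{-j+0.9}\},\qquad S_j'=\{2^{-j-0.6}\le|x|\le2^{-j+0.6}\}.$$
By dilating fixed radial functions, choose a partition of unity $(a_j)$ with $\operatorname{supp}a_j\subset S_j'$. In the same way choose cutoffs $\zeta_0,\zeta_1$ on each $S_j$, with $\zeta_0=1$ on $S'_j$. Set
$$V=|x|^2,\qquad \ell=-1/|x|,\qquad \tau=|x|^{1/(mn)} .$$

Let $E(x)$ be the invertible $m\times m$ matrix with columns
$$E_1=(1,\tau,\dots,\tau^{m-1})^T,\qquad E_i=E_1+|x|\,\mathbf e_i\quad(i\ge2),$$
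and put $h_i=gE_i$. On $S_j$ we use the two phases
$$\theta_k=\sum_{l=1}^n(k\kappa_j)^{l-1}x_l\quad(k=1,2),\qquad \kappa_j=\begin{cases}2^{-j/n},&j\ge0,\\ \exp(-2^{|j|}),&j<0.\end{cases}$$

Put $\Lambda_j=(2/\kappa_j)^K$. We take $K=K(n,m)$ so large that, on $S_j$, all these known functions and $E^{-1}$ have size $\Lambda_j$, and $\Lambda_j\ge10\max\{1,|x|^{-2}\}$. Note that $\Lambda_{j\pm1}\le\Lambda_j^4$.

Let $\mathcal K_j(s)$ be the set of smooth plants on $S_j$ that satisfy the following conditions there.

- **(K1)** $g$ has size $\Lambda_j$.
- **(K2)** For each $k$, the functions $h_1\theta_k,\dots,h_m\theta_k$ have a common sign and modulus at least $1/\Lambda_j$.
- **(K3)** $\sum_{|I|\le s}(\xi\cdot g_I)^2\ge|\xi|^2/\Lambda_j$ for all $\xi\in\mathbb R^n$.

This set is compact in $C^\infty(S_j)$ and increases with $s$.

**Lemma 3.** *If $g$ is analytic near $0$ and satisfies the rank condition at $0$, there is $s$ such that $g\in\mathcal K_j(s)$ for all large $j$.*

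*Proof.* Cauchy's estimates give (K1), and continuity gives (K3). The matrix $g(0)=(g_{lr}(0))$ is nonzero, since otherwise all brackets would vanish at $0$. On $S_j$,
$$h_i\theta_k=\sum_{l,r}g_{lr}(0)\,(k\kappa_j)^{l-1}\tau^{r-1}+O(|x|).$$
Since $\kappa_j$ is comparable to $\tau^m$, a nonzero term with index $(l,r)$ has exact order $\tau^{m(l-1)+r-1}$. These exponents are distinct and smaller than $mn$, while $|x|=\tau^{mn}$. The nonzero term of lowest exponent therefore dominates for large $j$. It does not depend on $i$, and (K2) follows. ∎

For the rest of this subsection we fix $j$ and $s$ and omit them from the notation. For an $\mathbb R^m$-valued function $\beta$, write
$$X_\beta=\sum_i\beta_ih_i,\qquad L_\beta=L[X_\beta],\qquad X=h_1 .$$
Call $\beta$ *admissible* if $\beta_1\ge1$ and all $\beta_i\ge0$. Then $X_\beta\theta_k$ has the common sign in (K2) and modulus at least $1/\Lambda$.

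A function $a$ *fits* $\beta$ if $\operatorname{supp}a\subset S'$ and $\beta=\mathbf e_1$ wherever $a\ne0$. In that case $X_\beta$ agrees with $X$ to infinite order on $\operatorname{supp}a$. Every function vanishing off $\operatorname{supp}a$ then fits $\beta$ as well.

The next definition says that a plant-dependent drift $aZ$ can be traded for a known feedback.

**Definition 2.** Let $Z$ assign to each $g\in\mathcal K$ a vector field of size $\Lambda^{O(1)}$. We call $Z$ *realizable* if the following holds. Let $M\ge\Lambda$, and let $\beta,a$ be known and of size $M$, with $\beta$ admissible and $a$ fitting $\beta$. Then there are known $\beta',c,\chi$ of size $M^{O(1)}$ such that:

- **(R1)** $\beta'$ is admissible, and $\beta'=\beta$ wherever $\chi\ne0$. Off $\operatorname{supp}\zeta_1$ we have $c=0$ and $\chi=1$.
- **(R2)** For every $g\in\mathcal K$ and all $Y,\phi$ of size $M$, there is $\phi'$ of size $M^{O(1)}$, equal to $\phi$ off $\operatorname{supp}\zeta_1$, with
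$$|\phi'-\phi|+\big|(L_{\beta'}+\chi Y+X_c)\phi'-(L_\beta+Y+aZ)\phi\big|\le1/M .$$

We call this replacement *eliminating* $aZ$. Each $h_i$ is realizable, with $\beta'=\beta$, $c=a\mathbf e_i$ and $\chi=1$.

A finite sum of such terms can be eliminated one term at a time. The other terms are placed in $Y$. Their coefficients get multiplied by $\chi$, so they fit $\beta'$ by (R1), and a known drift $X_c$ becomes the known drift $X_{\chi c}$. At each step we replace $M$ by a large enough power of itself, which bounds the new sizes and keeps the total error below $1/M$. The final $\chi$ is the product of the successive ones.

In particular, combinations of realizable fields with known coefficients of size $\Lambda^{O(1)}$ are realizable. The number of operations performed below depends only on $n,m,s$, so all exponents remain $O(1)$.

**Lemma 4.** *Let $A,C$ be realizable. Let $\psi$ be known and of size $\Lambda^{O(1)}$, with $|X\psi|\ge1/(2\Lambda)$ for all $g\in\mathcal K$. Then*
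$$D_\psi(A,C)=\frac{(A\psi)C-(C\psi)A}{(X\psi)^2}$$
*is realizable, with exponents uniform in $\psi$.*

*Proof.* Given $a$ and $\beta$, put $\tilde a=a^2/(a^2+\delta^2)$, so that $|a\tilde a-a|\le\delta$. Apply Lemma 1 with noise field $X_\beta$, with $p=X\psi$, and with the fields $aA$ and $\tilde aC$. The first-order term $(X_\beta\ell)X_\beta$ is included in $Y$.

Take $1/\delta$, and then $\lambda$, to be large powers of $M$. Up to a small error, this replaces $aD_\psi(A,C)$ by
$$\sqrt{2\lambda}\,a\cos(\lambda\psi)\,A+\sqrt{2\lambda}\,\tilde a\sin(\lambda\psi)\,C .$$
Both coefficients are known and fit $\beta$, so these two terms can be eliminated. ∎

Fix one phase $\theta=\theta_k$, and put $q_i=h_i\theta$ and $p=q_1$. Let $\mathcal T$ be the set of realizable fields $C$ with $C\theta=0$. By Lemma 4 it contains
$$C_i=D_\theta(X,h_i)=\frac{p\,h_i-q_iX}{p^2}. \tag{5}$$
The next lemma multiplies fields in $\mathcal T$ by certain unknown functions, and brackets them with the $h_i$.

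**Lemma 5.** *Let $C,C'\in\mathcal T$. For all $i$ and $l$, the set $\mathcal T$ contains*
$$\frac{q_i}{p^2}\,C,\qquad\frac{C'x_l}{p^3}\,C,\qquad\frac{h_ix_l}{p^4}\,C. \tag{6}$$
*It also contains*
$$\mathcal R_iC=T_i\Big(\frac{q_iC}{p^4}\Big),\qquad\text{where}\quad T_i(G)=p\Big[\frac Gp,\frac{h_i}{q_i}\Big]-\frac{h_i\ell}{q_i}\,G .$$

*Proof.* All these fields annihilate $\theta$, so only realizability has to be shown. The first is $D_\theta(h_i,C)$. For $i=1$ it equals $C/p$.

For $\psi=\theta+\delta x_l$ with $\delta$ small,
$$D_\psi(X,C)=\frac{C}{p+\delta Xx_l}-\frac{\delta\,(Cx_l)X}{(p+\delta Xx_l)^2}=\frac Cp-\delta P(C)+O(\Lambda^{O(1)}\delta^2),$$
where
$$P(C)=\frac{(Xx_l)C+(Cx_l)X}{p^2}.$$
Let $1/\delta$ be a large power of $M$. Within the accuracy of (R2), $aP(C)$ can be replaced by $(a/\delta)\,C/p-(a/\delta)D_\psi(X,C)$, and these terms can be eliminated by Lemma 4. Hence $P(C)$ is realizable.

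Since $P(C)\theta=(Cx_l)/p$, Lemma 4 gives the realizable fields
$$D_\theta(P(C'),C)=\frac{C'x_l}{p^3}\,C,\qquad D_\theta(X,P(C))=\frac{Xx_l}{p^3}\,C .$$
By (5),
$$\frac{h_ix_l}{p^4}=\frac{C_ix_l}{p^3}+\frac{q_i}{p^2}\cdot\frac{Xx_l}{p^3},$$
which completes (6).

For the last claim, put $G=q_iC/p^4\in\mathcal T$. The Leibniz rule gives
$$a\,\mathcal R_iC=T_i(aG)+\sum_l(\partial_la)\,\frac{h_ix_l}{p^4}\,C .$$
Place the sum in $Y$. Apply Lemma 2 with noise field $X_\beta$, with $N=h_i$, and with $aG$ in place of $G$. Take $1/\sigma$, and then $\lambda$, to be large powers of $M$.

Up to a small error, this replaces $L_\beta+Y+a\mathcal R_iC$ by
$$L_{\beta+f\mathbf e_i}+\chi Y+\lambda H'a\,G+\sum_l\chi\,(\partial_la)\,\frac{h_ix_l}{p^4}\,C .$$
By (4), $\beta+f\mathbf e_i$ is admissible and equals $\beta$ wherever $\chi\neq0$. Also by (4), the known coefficients $\lambda H'a$ and $\chi\,\partial_la$ fit it. The last terms can therefore be eliminated. ∎

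**Lemma 6.** *There is a realizable $Z$ such that $(L_{\mathbf e_1}+Z)V\le-1$ on $S$ for every $g\in\mathcal K$.*

*Proof.* Fix $\theta=\theta_k$. Starting from (5), define $C_{Ii}=\mathcal R_iC_I\in\mathcal T$. Let $\mathcal M_r$ consist of the combinations of $X$ and the $C_I$ with $|I|\le r$, with coefficients of size $\Lambda^{O(1)}$ that may depend on $g$.

By (5), $h_i\in\mathcal M_1$. The field $\mathcal R_iC$ equals $p^{-4}[C,h_i]$ plus a combination of $C$ and $h_i$. Hence $[h_i,C_I]\in\mathcal M_{|I|+1}$. Using (5) again and $X=h_1$, we get $[h_i,X]\in\mathcal M_2$. Thus $[h_i,\mathcal M_r]\subset\mathcal M_{r+1}$. The $g_i$ are combinations of the $h_i$ through $E^{-1}$, so $g_I\in\mathcal M_s$ for $|I|\le s$.

The covector $\xi_k=\nabla V-(XV/p)\nabla\theta_k$ annihilates $X$ and satisfies $\xi_k\cdot C_I=C_IV$. By (K3),
$$|\xi_k|^2\le\Lambda^{O(1)}\sum_{|I|\le s}(C_IV)^2 .$$
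Since $C_IV=\sum_l2x_l\,C_Ix_l$, Lemma 5 shows that
$$Z^{(k)}=-\sum_{|I|\le s}\frac{(C_IV)\,C_I}{p^4}$$
is realizable. It satisfies $Z^{(k)}V\le-\Lambda^{-O(1)}|\xi_k|^2$.

Now $|\xi_k|$ is at least the distance from $2x$ to the line $\mathbb R\nabla\theta_k$. Because $n\ge2$, the two lines meet at an angle at least $\Lambda^{-O(1)}$. Hence $|\xi_1|+|\xi_2|\ge\Lambda^{-O(1)}$ on $S$. As $|L_{\mathbf e_1}V|\le\Lambda^{O(1)}$, we can take $Z=\Lambda^{K'}(Z^{(1)}+Z^{(2)})$ with $K'=O(1)$ large enough. ∎

### 3.2 The Common Local Stabilizer

*Proof of Theorem 3.* Choose positive integers $s_j=s_{-j}$ that are nondecreasing in $|j|$ and unbounded. Their growth rate is fixed below. Write $\mathcal K_j=\mathcal K_j(s_j)$, and let $Z_j$ be the field of Lemma 6.

We start from the test function $V$ and the operator
$$L_{\mathbf e_1}+\sum_ja_jZ_j .$$
Since $\sum a_j=1$, this operator sends $V$ to a function at most $-1$, wherever the plant belongs to the classes involved.

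First eliminate $a_jZ_j$ for every even $j$, with $Y=a_{j-1}Z_{j-1}+a_{j+1}Z_{j+1}$. The even shells are disjoint, so these steps do not interact.

On an odd shell $S_j$, the operator now has the form $L_\beta+X_c+\chi a_jZ_j$. Here $\chi$ is the product of the cutoffs from the two neighbouring shells. By (R1), $\chi a_j$ fits $\beta$. Eliminate this term, with $Y=X_c$.

At each step, take for $M$ a power of $\Lambda_j$ that bounds the sizes of the data for all plants in the classes involved. We obtain known smooth functions $\beta,c$ on $\mathbb R^n\setminus\{0\}$, with $\beta$ admissible. On $S_j$ they have size $\Lambda_j^{\nu(s_{|j|+3})}$, where the function $\nu$ depends only on $n$ and $m$.

Suppose that $g\in\mathcal K_i$ for $|i-j|\le3$. Then the steps turn $V$ into a smooth function $W$ on $S_j$ with the same size bound, and these functions agree on overlapping shells. Each point is affected by at most two steps, so
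$$|W-V|\le\tfrac15|x|^2,\qquad(L_\beta+X_c)W\le-\tfrac45. \tag{7}$$

Define the feedback by
$$B=\sqrt2\,e^{\ell}E\beta,\qquad v=e^{2\ell}Ec. \tag{8}$$
Then $\mathcal L=e^{2\ell}(L_\beta+X_c)$.

Let $s_j$ grow so slowly that $\nu(s_{j+3})\le j$ for large $j$. On $S_j$ we have $e^\ell\le\exp(-2^{j-1})$. For large $j$, the derivatives of $v$ and $B$ of order $k$ are therefore bounded there by $\exp(A_kj^2-2^{j-1})$, with $A_k$ independent of $j$. So $v$ and $B$ extend smoothly to the origin and vanish there to infinite order.

Finally, let $g$ be as in the theorem. By Lemma 3 and $s_j\to\infty$, we have $g\in\mathcal K_j$ for all large $j$. Then (7) gives (3) on a punctured neighbourhood of the origin, and Theorem 1 applies. ∎

The feedback is common to all plants. The Lyapunov function $W$, and the neighbourhood on which it is defined, depend on the plant.

**Remark 2.** Analyticity can be dropped if a bound $s$ on the bracket length is given. Take $s_j\equiv s$, and let $g$ be any $C^\infty$ plant whose brackets of length at most $s$ span at $0$. Construct $W$ for the Taylor polynomial of $g$ of degree $d\geq s$. Near the origin, $\beta,c,W$ have size $|x|^{-O(1)}$, with an exponent independent of $d$. Returning to $g$ changes $(L_\beta+X_c)W$ by $O(|x|^{d-O(1)})$. Thus (3) still holds near $0$ if $d$ is large.

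Both the noise and the assumption $n\ge2$ are needed.

**Theorem 4.** *Let $v,B$ be smooth and vanish at $0$.*

1. *If $B\equiv0$, the origin is not asymptotically stable for both $g$ and $-g$.*
2. *If $n=1$, the origin is not locally asymptotically stable in probability for both plants $\dot x=\pm u_1$.*

*Proof.* 1. Take a nonzero solution for $g$ that tends to $0$. Run backwards, it gives solutions for $-g$ that start arbitrarily near $0$ and reach a fixed nonzero point.

2. Suppose first that $B_1$ has zeros $z_k\downarrow0$. For one of the two signs, $\pm v_1(z_k)\ge0$ for infinitely many $k$. For that plant and those $k$, the solution from $z_k$ stays in $[z_k,\infty)$ and cannot tend to $0$.

Otherwise $B_1\ne0$ on some interval $(0,\epsilon]$. The coordinate $y=\int_\epsilon^x dx/|B_1|$ sends the origin to $-\infty$. In this coordinate the two closed loops have unit diffusion and opposite drifts $\pm b(y)$. Their scale densities are $\exp(\mp2\int b)$. Convergence to $-\infty$ without leaving the half-line has positive probability only if the scale density is integrable at $-\infty$. Two reciprocal positive functions cannot both be integrable there. ∎

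### 3.3 Case Study: Global Stabilization of All Brockett Integrators

We prove global stability for a class that contains (2).

**Theorem 5.** *The pair $(v,B)$ in Theorem 3 can be chosen with the following additional property. Let $g$ be polynomial, satisfy the rank condition at every point of $\mathbb R^n$, and have first equation $\dot x_1=b_1u_1$ for some constant $b_1\neq0$. Then the origin of (1) is globally asymptotically stable in probability.*

The construction will give a Lyapunov function near the origin and another near infinity. Between them lie finitely many shells that were not designed for the given plant. To exclude traps there, we modify the feedback in the outer shells.

Fix an even $j\le-2$ and omit it from the notation. Put $\theta=\theta_1$ and $\hat h_i=h_i/q_i$. For admissible $\beta$ and $g\in\mathcal K$,
$$\hat X=\frac{X_\beta}{X_\beta\theta}=\sum_i\mu_i\hat h_i,\qquad \mu_i=\frac{\beta_iq_i}{\sum_l\beta_lq_l}\geq0,\qquad\sum_i\mu_i=1 .$$
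The integral curves of $\hat X$ are parametrized by $\theta$ and have speed at most $\Lambda^{O(1)}$. Hence there is $d>0$, independent of $\beta$ and $g$, such that crossing $S'$ takes a $\theta$-interval of length at least $d$.

An *arc* is an integral curve of $\hat X$ in $S'$, over an interval of length $d$, together with a nonzero covector $\xi$ transported by the flow. Transport means that
$$\frac{d}{d\theta}(\xi\cdot U)=\xi\cdot[\hat X,U]\quad\text{for every vector field }U. \tag{9}$$
We normalize $|\xi|=1$ at the initial point.

**Lemma 7.** *The known functions $\beta,c$ can be changed inside $\operatorname{supp}\zeta_1$, keeping $\beta$ admissible, so that no $g\in\mathcal K$ has an arc along which $\xi\cdot X_c\le0$. After a change of $W$ in the same set, the bounds (7) worsen by at most $1/10$.*

*Proof.* We use Lemma 2 with $G=0$ and Lemma 1 with $C=0$, finitely many times. In these cases the averaged operator is the original one. The errors can be made arbitrarily small, uniformly in the plant, by taking each $\sigma$ small enough and each frequency large enough. This gives the last assertion.

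*Step 1: we choose $\beta$ so that no arc has $\xi\cdot h_i\equiv0$ for all $i$.*

Let $i_1,\dots,i_{ms}$ be the list $1,\dots,m$ repeated $s$ times. For $r=1,\dots,ms$ in turn, apply Lemma 2 with $N=h_{i_r}$, $G=0$ and parameters $\sigma_r,\lambda_r$. On $S'$ this adds $f_r\mathbf e_{i_r}$ to $\beta$, where $f_r$ depends only on $\theta$. We require that $|\beta|\le1/\sigma_r$ before step $r$, and that
$$\sigma_{r+1}\le\sigma_r^2/\lambda_r,\qquad\sigma_1\le d/3 .$$

Suppose that an arc for the final $\beta$ has $\xi\cdot h_i\equiv0$ for all $i$. Then (9) becomes
$$\frac{d}{d\theta}(\xi\cdot U)=\sum_i\mu_i\,\xi\cdot[\hat h_i,U]. \tag{10}$$
Write $\lesssim$ for bounds whose constants depend only on $\Lambda,n,m,s$. By (10), $|\xi|\lesssim1$. The functions $\eta_I=\xi\cdot\hat h_I$ with $|I|\le s$ therefore satisfy $|\eta_I|+|\eta_I'|\lesssim1$.

The intervals on which $\lambda_r\theta\in[0,\sigma_r]+\mathbb Z$ have length $\sigma_r/\lambda_r$, and they recur with period $1/\lambda_r\le\sigma_r$. On such an interval $f_r=\sigma_r^{-3}-1$. The later $f_{r'}$ vanish there outside a fraction $\lesssim\sigma_r$ of the interval. Hence the mean of $|\mu-\mathbf e_{i_r}|$ over the interval is $\lesssim\sigma_r$.

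Integrate (10) with $U=\hat h_I$ over each such interval, and use the bound on $\eta_{Ii_r}'$. For $|I|<s$ we obtain, on the whole arc,
$$|\eta_I|\lesssim\sigma_r^2/\lambda_r\quad\Longrightarrow\quad|\eta_{Ii_r}|\lesssim\sigma_r .$$
Every word of length at most $s$ can be read from the list with strictly decreasing indices $r$. Starting from $\eta_i=0$, we conclude that $|\eta_I|\lesssim\sigma_1$ for all $|I|\le s$.

The $g_I$ with $|I|\le s$ are combinations of these brackets with coefficients $\lesssim1$. For small $\sigma_1$ this contradicts (K3).

*Step 2: we choose $c$.*

Keep this $\beta$, and let $c^0$ be the current drift coefficient. For $i=1,\dots,m$, apply Lemma 1 with $\psi=\theta$, $p=X_\beta\theta$, $A=\zeta_0h_i$ and $C=0$. Use frequencies with $\omega_{i+1}\ge2\omega_i$. On $S'$ this gives
$$c=c^0+\sum_i\sqrt{2\omega_i}\cos(\omega_i\theta)\,\mathbf e_i .$$

Suppose the conclusion fails for a sequence of such choices with $\omega_1\to\infty$. Since $\mathcal K$ is compact and $\beta$ is fixed, we may assume that the plants and the arcs converge. The functions $\xi\cdot h_l$ are bounded in $C^1$ along the arcs.

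Let $\varphi\ge0$ be a smooth function supported inside the limiting interval. Multiply $\sum_lc_l\,\xi\cdot h_l\le0$ by $(1\pm\cos\omega_i\theta)\varphi(\theta)$ and integrate. Integrating the oscillating terms by parts, we find that
$$\pm\sqrt{\omega_i/2}\int(\xi\cdot h_i)\,\varphi\,d\theta$$
is bounded above along the sequence, for both signs. Hence $\xi\cdot h_i\equiv0$ on the limiting arc for all $i$. This contradicts Step 1. ∎

*Proof of Theorem 5.* Apply Lemma 7 in every even shell with $j\le-2$, and define $(v,B)$ by (8). Nothing changes near the origin. Let $g$ be as in the theorem.

*Recurrence.* We check that $g\in\mathcal K_j$ for all sufficiently negative $j$. Here $\Lambda_j$ grows faster than every power of $|x|$, which gives (K1). The first row of $E$ consists of ones, so $h_ix_1=b_1$. Hence $h_i\theta_k\to b_1$ uniformly on $S_j$ as $j\to-\infty$, which gives (K2).

By the Hilbert basis theorem, brackets of some bounded length $s$ span at every point. The polynomial $\det\sum_{|I|\le s}g_Ig_I^T$ is then positive everywhere. By the Łojasiewicz inequality at infinity, it is bounded below by a constant times a negative power of $1+|x|$. This gives (K3).

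Thus (3) holds for large $|x|$. By Theorem 1, solutions do not explode and keep returning to a fixed closed ball.

*Reachability.* Put $\Omega=\mathbb R^n\setminus\{0\}$. On $\Omega$,
$$(gB)x_1=\sqrt2\,e^\ell\, b_1\sum_i\beta_i\ne0 .$$
Every maximal integral curve of $gB$ in $\Omega$ is therefore unbounded. Otherwise both of its limit sets would equal $\{0\}$, contrary to the strict monotonicity of $x_1$. So the curve crosses $S_j'$ for all sufficiently negative $j$.

Fix $x_0\in\Omega$. Let $\Gamma$ be the closure in $\Omega$ of the set reachable from $x_0$ by the control system of Theorem 2. It is invariant under the forward flow of $gv$. Taking $|z|$ large shows that it is also invariant under the flow of $gB$ in both directions.

Suppose that $\Gamma\ne\Omega$. Since $\Omega$ is connected, $\Gamma$ has a boundary point in $\Omega$. Choose $x'\notin\Gamma$ close to it, and a point $x''\in\Gamma$ nearest to $x'$. The function $-|x-x'|^2$, restricted to $\Gamma$, has a maximum at $x''$. Its differential $\xi$ at $x''$ is nonzero.

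Transport this function along the integral curve of $gB$ through $x''$. At every point of the curve, the transported function has a local maximum on $\Gamma$. The transported covector therefore satisfies
$$\xi\cdot gB=0,\qquad\xi\cdot gv\le0 .$$
Because $\xi\cdot gB=0$, reparametrizing the curve by $\theta$ gives (9). In a sufficiently distant even shell we obtain an arc that Lemma 7 excludes. Hence $\Gamma=\Omega$.

*Convergence.* Let $\mathcal U$ be an open ball about the origin. By Theorem 2, $\mathcal U$ is entered with positive probability from every initial state. The probability of entering it before a given time is lower semicontinuous in the initial state. By compactness, for some fixed time this probability is bounded below on the recurrent ball.

The strong Markov property now shows that $\mathcal U$ is entered almost surely. Letting $\mathcal U$ shrink and using Theorem 3, we obtain $x(t)\to0$ almost surely. ∎

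**Corollary 1.** *One smooth static law with one Wiener process makes the origin of (2) globally asymptotically stable in probability, simultaneously for all parameters with $b_1b_2(b_1b_4+b_2b_3)\ne0$.*

*Proof.* We have $[g_1,g_2]=-\Delta\,\partial_3$, so the rank condition holds everywhere. Apply Theorem 5 with $n=3$ and $m=2$. ∎

Theorem 5 likewise covers the chained systems of each fixed dimension, with arbitrary nonzero coefficients.

## 4 Worked Example

We illustrate the cancellation of signs on (2). For simplicity, take $X=g_1$, $\theta=x_1$ and $\ell=0$, so that $p=b_1$.

The oscillating drift of Lemma 1 produces
$$C=D_\theta(g_1,g_2)=g_2/b_1 .$$
The noise layers of Lemma 2, with $N=g_1$, then produce
$$C'=p\Big[\frac Cp,\frac{g_1}{p}\Big]=\frac{\Delta}{b_1^2}\,\partial_3 .$$
The controller knows the sign of neither field. The multiplications of Lemma 5 give $Z=-\big((CV)C+(C'V)C'\big)/p^4$, and
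$$ZV=-\frac{4(b_2x_2-b_4x_1x_3)^2}{b_1^6}-\frac{4\Delta^2x_3^2}{b_1^8}.$$
For all parameters with $b_1b_2\Delta\neq0$, this is negative off the $x_1$-axis. On that axis $\nabla V$ is parallel to $\nabla\theta$, which is why Lemma 6 uses a second phase. For $n=1$ there is no second phase, in agreement with Theorem 4.

## 5 Conclusion

For $n,m\ge2$, one smooth static feedback with one Wiener process locally stabilizes, in probability, every analytic driftless system satisfying the rank condition at the origin. The same feedback is globally stabilizing on the polynomial class of Theorem 5, which contains all controllable Brockett integrators.

This is an existence result. The law is flat at the origin and oscillates on very fine spatial scales. We claim neither a useful convergence rate nor robustness to measurement errors.
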